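# The Minimax Cost of Backpropagating Through Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform noise gives a neural codec cheap, unbiased gradients, but these gradients deteriorate as the noise is annealed towards rounding. We determine how much of this deterioration is unavoidable. Suppose that $D$ coefficients are rounded stochastically and independently, and that the loss is a black box whose partial derivatives are bounded by 1. We measure the squared error of a gradient estimate per coefficient, weighted by the variance of the rounding. With $T$ passes of backpropagation, the smallest worst-case error is of order
$$\min\{1,\ (D/T^2)^{1/3},\ D^{2/3}/T\}.$$
The upper bound holds for all $D$ and $T$. The lower bound holds for large $D$ and $T\le D\,2^{D^{1/10}}$, even for adaptive and biased algorithms with access to derivatives of all orders. A small constant error therefore takes $\Theta(\sqrt D)$ passes, whereas loss values alone require $\Omega(D)$ evaluations. The best unbiased estimator with two passes has variance $\Theta(D^{2/3})$. The optimal estimators replace rounding by uniform noise on a small random subset of the coefficients.

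## 1 Introduction

An encoder can only be trained by gradient descent if gradients pass through the bottleneck which follows it. For additive uniform noise [3], one pass of backpropagation gives an unbiased estimate of every partial derivative. If the partial derivatives of the loss are bounded, the variance per coefficient does not depend on the number of coefficients.

Agustsson and Theis [1] used universal quantization [25] to deploy this channel at test time. They found that uniform noise by itself gave worse rate-distortion performance than rounding, and closed the gap by surrounding the noise with soft rounding functions. Sharp soft rounding made training unstable, however, and they resorted to an approximate gradient. This leaves open whether a better estimator could differentiate through rounding as cheaply as through noise.

The same question arises for any model with binary latent variables. Relaxations are cheap but biased. Score functions and finite differences are unbiased, but their usual worst-case bounds call for a number of evaluations proportional to the dimension $D$.

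Here we answer the question, up to constant factors, for black-box losses with bounded partial derivatives. In Section 3, we show that no algorithm attains a small worst-case error with $o(\sqrt D)$ passes. In Section 4, we show that $O(\sqrt D)$ passes suffice, and that the bounds continue to match at higher accuracy. In Section 5, we derive the optimal trade-off between bias and variance and give an application to Shapley values.

## 2 Related work

Stochastic rounding was used for image compression by Toderici et al. [20]. Straight-through estimators [4] and their refinements [13] differentiate the loss at the rounded point. Relaxations such as Gumbel-softmax [12, 14] and soft rounding [1] differentiate it at a nearby point. Their bias and variance have been analyzed by Shekhovtsov [18] and, for image compression, by Zhang et al. [24].

Unbiased alternatives include the score function estimator [23], its antithetic versions [6], and local expectation gradients [19], which use an additional evaluation for each coordinate. These works study particular estimators. We are not aware of an earlier lower bound covering all algorithms that use backpropagation, or of an earlier $o(D)$ guarantee for the class of losses considered here.

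Our estimators combine known ingredients. Andriyash et al. [2] observed that a piecewise linear relaxation is unbiased for a single binary variable. Fan et al. [7] quantized random subsets of weights during training. Correcting a relaxation with a score function term is the idea behind REBAR [22] and RELAX [9], which are the closest earlier estimators. Our contribution is to determine how much should be relaxed as a function of $D$ and $T$, and to prove that the result is optimal.

The lower bound uses the local oracles of Nemirovski and Yudin [16], a random problem instance as in information-based complexity [21], and the integration by parts behind the van Trees inequality [8]. Making a function uninformative outside a small region is also a device of parallel convex optimization [5].

## 3 Gradients with quantization

### 3.1 Stochastic rounding

In the model of [1], the decoder receives $r_\alpha(y+U)$. Here $y$ is the soft-rounded output of the encoder, $U$ is uniform on $[-0.5,0.5)^D$, and $r_\alpha$ tends to rounding as $\alpha\to\infty$. We study this limit of $r_\alpha$ with $y$ held fixed,
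$$Z=\lfloor y+U\rceil .$$
After subtracting integers, we take $y\in(0,1)^D$. The $Z_i$ are then independent Bernoulli variables with means $y_i$ and variances $\sigma_i^2=y_i(1-y_i)$.

Let $\ell:[0,1]^D\to\mathbb R$ be the loss as a function of the decoder's input. We call $\ell$ *admissible* if
$$|\ell(z)-\ell(z')|\le\|z-z'\|_1 .$$
For differentiable losses, this means $|\partial_i\ell|\le1$ for all $i$. To train the encoder, we need $g=\nabla_y\,\mathbb E[\ell(Z)]$, that is,
$$g_i=\mathbb E\big[\ell(Z^{i\to1})-\ell(Z^{i\to0})\big],$$
where $Z^{i\to a}$ is $Z$ with its $i$th coordinate set to $a$.

A *pass* takes a point $z$ and returns $\ell(z)$ together with the partial derivatives which exist at $z$. An algorithm knows $y$, may be randomized, and may choose each point based on earlier answers. The *error* of its output $G$ is
$$\mathbb E\|G-g\|_y^2,\qquad\text{where}\qquad\|v\|_y^2=\frac1D\sum_{i=1}^D4\sigma_i^2v_i^2 .$$
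At $y=(\frac12,\dots,\frac12)$, this is the ordinary mean squared error. In general, it bounds the mean squared error of the gradient with respect to the logits of $y$, whose entries are $\sigma_i^2g_i$.

The output $G=0$ has error at most 1. Without the rounding, averaging $\nabla\ell(y+U)$ over $T$ passes would give an error of at most $1/T$ for any loss on $\mathbb R^D$ with partial derivatives bounded by 1.

With rounding, the expected-derivative approximation of [1] becomes the straight-through estimator $\nabla\ell(Z)$. Its error need not decrease with $T$, since a loss can be flat at 0 and 1 and rise in between.

### 3.2 Limits of gradient estimation

Define
$$\rho(D,T)=\min\Big\{1,\ \Big(\frac{D}{T^2}\Big)^{1/3},\ \frac{D^{2/3}}{T}\Big\}.$$
The three terms are active for $T\le\sqrt D$, for $\sqrt D\le T\le D$, and for $T\ge D$, respectively.

**Theorem 1.** *There are constants $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $1\le T\le D\,2^{D^{1/10}}$ and $y=(\frac12,\dots,\frac12)$. For every algorithm using at most $T$ passes, there is an infinitely differentiable admissible loss on which its error is at least $c\,\rho(D,T)$. This remains true if a pass returns the derivatives of all orders.*

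*If a pass returns only the value of the loss and $T\le D/8$, there is such a loss on which the error is at least $c$.*

The proof is in Appendix B. It uses a loss which vanishes whenever more than $k$ coordinates are far from the integers. One pass then reveals useful slopes in at most $k$ coordinates. An admissible loss can decrease by an amount of order $k$ over these coordinates, which is enough to conceal a gradient of Euclidean norm of order $k$.

## 4 Gradients with partial quantization

A gradient larger than this cannot be concealed. The reason is the following standard case of Bessel's inequality [17].

**Lemma 1.** *For every $h:\{0,1\}^D\to\mathbb R$, we have $\|\nabla_y\mathbb E[h(Z)]\|_y^2\le\frac4D\,\mathbb E[h(Z)^2]$.*

*Proof.* The variables $\chi_i=(Z_i-y_i)/\sigma_i$ are orthonormal, and $\sigma_i\,\partial_{y_i}\mathbb E[h(Z)]=\mathbb E[h(Z)\chi_i]$. ∎

Changing the loss by $o(\sqrt D)$ at every vertex therefore has a negligible effect on the gradient. This lets us relax many coordinates at once, even if doing so changes the derivatives of $\ell$ completely.

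### 4.1 Sparse uniform noise

Choose a real number $0<k\le D$ and let $\varepsilon=k/D$. Independently of $Z$, draw $B_i\sim\mathrm{Bernoulli}(\varepsilon)$ and $U_i'\sim U([0,1])$. Set
$$V_i=(1-B_i)Z_i+B_iU_i',\qquad A_i=\frac{1-\varepsilon}{\varepsilon}\,B_i\,\partial_i\ell(V).$$
The vector $A$ takes one pass to compute. When $B_i=1$, the derivative exists almost surely, because $\ell$ is Lipschitz in its $i$th argument.

By the fundamental theorem of calculus,
$$\mathbb E[A_i]=(1-\varepsilon)\,\mathbb E\big[\ell(V^{i\to1})-\ell(V^{i\to0})\big]=\partial_{y_i}\mathbb E[\ell(V)].$$
Since $|\partial_i\ell|\le1$ and $4\sigma_i^2\le1$, we also have
$$\mathbb E\|A\|_y^2\le D/k.\tag{1}$$

To bound the bias, let $h(z)=\ell(z)-\mathbb E[\ell(V)\mid Z=z]$. This function does not depend on $y$, and
$$|h(z)|\le\sum_i\mathbb E\big[B_i|U_i'-z_i|\big]=k/2 .$$
As $g-\mathbb E[A]=\nabla_y\mathbb E[h(Z)]$, Lemma 1 gives
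$$\|g-\mathbb E[A]\|_y^2\le k^2/D.\tag{2}$$

The average of $T$ independent copies of $A$ thus has error at most $k^2/D+D/(kT)$. For $k=(D^2/T)^{1/3}$, this equals $2(D/T^2)^{1/3}$.

### 4.2 Removing the bias

One further evaluation of the loss removes the bias. Let
$$C_i=\big(\ell(Z)-\ell(V)\big)\,\frac{Z_i-y_i}{\sigma_i^2}.$$
Conditioning on $Z$ shows that $\mathbb E[C]=\nabla_y\mathbb E[h(Z)]$, so that $\mathbb E[A+C]=g$.

We have $|\ell(Z)-\ell(V)|\le\sum_jB_j$. This sum is independent of $Z$ and has second moment at most $k^2+k$. For $k\ge1$, it follows that $\mathbb E\|C\|_y^2\le8k^2$. Together with (1), the choice $k=D^{1/3}$ gives
$$\mathbb E\|A+C\|_y^2\le\big(\sqrt{D/k}+\sqrt8\,k\big)^2\le15\,D^{2/3}.\tag{3}$$

For $T\ge2$, we can average $\lfloor T/2\rfloor\ge T/3$ copies of $A+C$. Choosing between this estimator, the one from Section 4.1 and the zero vector proves the following.

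**Theorem 2.** *For all $D,T\ge1$, there is a non-adaptive algorithm using at most $T$ passes whose error is at most $45\,\rho(D,T)$ for every admissible loss and every $y\in(0,1)^D$.*

Appendix C extends both estimators to categorical variables.

## 5 Consequences

### 5.1 Bias and variance

Training usually spends one or two passes on each example. Call $\|\mathbb E[G]-g\|_y$ the *bias* of an estimator and $\mathbb E\|G-\mathbb E[G]\|_y^2$ its *variance*.

**Corollary 1.** *Let $c\le1$ and $D_0$ be as in Theorem 1, let $D\ge\max\{D_0,16\}$, and let $0\le\beta\le\sqrt{c/2}$. Consider estimators which use at most two passes and have bias at most $\beta$ for all $y$ and all admissible losses. Their smallest worst-case variance is*
$$\Theta\big(\min\{\sqrt D/\beta,\ D^{2/3}\}\big).$$

*Proof.* For the upper bound, use either (3), or (1) and (2) with $k=\beta\sqrt D$.

For the lower bound, let $v$ be the worst-case variance and set
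$$T_*=\min\{D,\ (c/2)^{3/2}\sqrt D/\beta^3\}\in[\sqrt D,D].$$
Average $n=\lfloor T_*/2\rfloor\ge T_*/4$ copies of the estimator. Since $\rho$ is non-increasing in $T$, Theorem 1 gives
$$\beta^2+v/n\ \ge\ c\,(D/T_*^2)^{1/3}\ \ge\ 2\beta^2 .$$
Hence $v/n\ge\frac c2(D/T_*^2)^{1/3}$, and so $v\ge\frac c8(DT_*)^{1/3}$. This is the claimed order. ∎

No choice of soft rounding function, temperature or control variate can improve on this trade-off within the model of Section 3.1.

### 5.2 Feature attribution

Suppose that $z_i$ interpolates between the absence and the presence of the $i$th input feature of a model. At $y=(\frac12,\dots,\frac12)$, the vector $g$ consists of the Banzhaf values of the features, so Theorems 1 and 2 apply to these directly. By Owen's formula [10], the vector of Shapley values is
$$\phi=\int_0^1g(t,\dots,t)\,dt .$$

**Corollary 2.** *For every admissible $\ell$, $T$ passes suffice to compute $\hat\phi$ with $\frac1D\mathbb E\|\hat\phi-\phi\|_2^2=O(\rho(D,T))$.*

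*Proof.* For each copy of an estimator $G$ from Section 4, draw $t$ with density $1/(\pi\sigma)$, where $\sigma=\sqrt{t(1-t)}$. Run $G$ at $y=(t,\dots,t)$ and output $\pi\sigma G$.

We have $\mathbb E[\pi\sigma g]=\phi$ and $\frac1D\|\pi\sigma v\|_2^2=\frac{\pi^2}4\|v\|_y^2$. The second moment bounds (1) and (3) therefore carry over with a factor of $\pi^2/4$. By Jensen's inequality, so does the bias bound (2). Average the copies as before, or output zero, using $|\phi_i|\le1$. ∎

Thus $O(\sqrt D)$ passes give any fixed mean squared error. For comparison, Leverage SHAP [15] uses $O(D\log D)$ model evaluations at fixed accuracy. It needs neither derivatives nor a Lipschitz bound, and its guarantee is a relative one.

## 6 Conclusion

For losses with bounded partial derivatives, a constant gradient error takes a constant number of passes with uniform noise and on the order of $\sqrt D$ passes with stochastic rounding. Part of the difficulty met when annealing towards rounding is therefore inherent in the worst case. Backpropagation nevertheless saves a factor of order $\sqrt D$ over methods that use only loss values.

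Our results have several limits. The lower bound treats the loss as a black box, so it does not cover methods that exploit a decoder's architecture or weights. The upper bound needs every partial derivative to be bounded, and it gives little weight to coefficients that are rounded almost deterministically. We ran no experiments, and trained decoders may be far from the worst case.

When $T$ is at most a small multiple of $\sqrt D$, our hard losses have partial derivatives of each order bounded independently of $D$. For larger $T$, they do not. It remains open whether bounded curvature allows faster rates in that range.

## Broader Impact

This work is theoretical. Cheaper gradient estimates could lower the cost of training discrete models and of explaining predictions. Our guarantees are averages over coordinates and do not certify the attribution of any single feature.

## Appendix A: Notation

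| Symbol | Description |
|---|---|
| $D$, $T$ | Number of coefficients, number of passes |
| $Z$, $V$ | Rounded vector, partially rounded vector |
| $g$, $G$ | Gradient of the expected loss, an estimate of it |
| $\Vert v\Vert_y$ | Weighted norm of Section 3.1 |
| $a\lesssim b$ | $a$ is at most an absolute constant times $b$ |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |

## Appendix B: Proof of the lower bound

We first prove a lower bound for estimating sums of random numbers. We then construct a loss for which estimating the gradient reduces to this problem.

### B.1 Estimating row averages

Let $X=(X_{\omega ij})$ be an $M\times d\times m$ array of independent variables with density
$$\varphi(x)=\tfrac{35}{32}(1-x^2)^3\quad\text{on }[-1,1].$$
Extended by zero, $\varphi$ is twice continuously differentiable. The function $\psi=-(\log\varphi)''=6(1+x^2)/(1-x^2)^2$ is positive and satisfies $\int\psi\varphi=21/2$.

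Fixing $\omega$ gives a *slice* of the array, and fixing $(\omega,i)$ gives a *row*. Define the vectors $\Delta_\omega,\Lambda\in\mathbb R^d$ by
$$\Delta_{\omega i}=\frac1m\sum_jX_{\omega ij},\qquad\Lambda=\sum_\omega\Delta_\omega .$$

**Lemma 2.** *Suppose an adaptive randomized algorithm reads at most $Mdm/16$ entries of $X$. Suppose it also makes at most $Md/4$ exact linear measurements, each involving a single slice. Then its output $G$ satisfies*
$$\mathbb E\|G-\Lambda\|_2^2\ge\frac{Md}{672\,m}.$$

*Proof.* Fix the algorithm's own randomness, and let $\mathcal T$ be the transcript of its queries and answers. Each answer is a linear function of $X$, chosen on the basis of earlier answers. By induction and Fubini's theorem, the law of $X$ given $\mathcal T$ has density proportional to $\Phi(x)=\prod_e\varphi(x_e)$ on the affine subspace consistent with the answers. Here $e$ ranges over the entries.

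Let $H_e=\mathbb E[\psi(X_e)\mid\mathcal T]$. Call an entry *hidden* if it was not read and $H_e\le168$. By Markov's inequality, $P(H_e>168)\le1/16$. The expected number of entries which are not hidden is therefore at most $Mdm/8$.

Call a row *open* if at least $m/2$ of its entries are hidden. The expected number of open rows is at least $3Md/4$. Both notions depend only on $\mathcal T$.

For an open row with $n_0$ hidden entries, let $u_{\omega i}$ be the array which equals $m/n_0$ on those entries and zero elsewhere. Moving along $u_{\omega i}$ increases $\Lambda_i$ at unit rate and leaves the other components of $\Lambda$ unchanged. These arrays have disjoint supports, and $\|u_{\omega i}\|_2^2=m^2/n_0\le2m$. For the other rows, set $u_{\omega i}=0$.

Let $E_\omega\subseteq\mathbb R^d$ consist of the vectors $a$, supported on the open rows of slice $\omega$, for which every measurement annihilates $\sum_ia_iu_{\omega i}$. Each measurement imposes at most one constraint, on a single $E_\omega$. Hence $n=\sum_\omega\dim E_\omega$ satisfies
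$$\mathbb E[n]\ge\tfrac34Md-\tfrac14Md=\tfrac12Md.\tag{4}$$

Let $P_\omega$ be the orthogonal projection onto $E_\omega$, and set
$$v_i=\sum_\omega\sum_l(P_\omega)_{li}\,u_{\omega l}.$$
Each $v_i$ is parallel to the affine subspace and is supported on hidden entries. Moreover,
$$\sum_i\partial_{v_i}\Lambda_i=\sum_\omega\operatorname{tr}P_\omega=n,\qquad\sum_i\|v_i\|_2^2\le2m\sum_\omega\|P_\omega\|_F^2=2mn.\tag{5}$$

Define the scores $s_i=-\partial_{v_i}\log\Phi(X)$. The restriction of $\Phi$ to the affine subspace is twice continuously differentiable and compactly supported. Its first two derivatives vanish wherever it does. Since $G$ is a function of $\mathcal T$, integration by parts gives
$$\mathbb E[(\Lambda_i-G_i)s_i\mid\mathcal T]=\partial_{v_i}\Lambda_i .$$
Since $\partial_{v_i}^2\Phi$ integrates to zero over the subspace, we also have
$$\mathbb E[s_i^2\mid\mathcal T]=\sum_e(v_i)_e^2H_e\le168\,\|v_i\|_2^2 .$$

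Summing over $i$ and using (5) with the Cauchy–Schwarz inequality, we obtain
$$n^2\le\mathbb E\big[\|\Lambda-G\|_2^2\mid\mathcal T\big]\cdot336\,mn .$$
The conditional error is thus at least $n/(336m)$, and (4) completes the proof. ∎

### B.2 A random loss

Let $d=\lceil D/2\rceil$. Let $q\ge0$ be the smallest integer such that $M=2^q\ge4T/d$, and set
$$m=\Big\lceil\Big(\frac{3072\,T}{M\sqrt d}\Big)^{2/3}\Big\rceil,\qquad k=96\sqrt{d/m}.$$
These choices ensure that
$$T\le Md/4,\qquad2kT\le Mdm/16.\tag{6}$$

Fix an infinitely differentiable, non-decreasing function $\tau$ with $\tau=0$ on $(-\infty,0]$, $\tau=1$ on $[1,\infty)$, and $\tau'\le2$. Index the slices of $X$ by $\omega\in\{-1,1\}^q$. Using only the first $d$ coordinates of $z$, define
$$S_\omega(z)=\frac1m\sum_{i=1}^d\sum_{j=1}^mX_{\omega ij}\,\tau\big(2m(z_i-\tfrac14)-j+1\big),$$
$$b(z)=\sum_{i=1}^d\tau(4z_i)\,\tau(4-4z_i),\qquad\gamma(z)=1-\tau\big(b(z)/k\big).$$
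The $j$th step in $S_\omega$ occupies the $j$th of $m$ equal subintervals of $[\frac14,\frac34]$. The function $b$ vanishes at the vertices of the cube. It is at least the number of indices $i\le d$ with $z_i\in[\frac14,\frac34]$.

The remaining coordinates select a slice. If $q\ge1$, form $q$ disjoint blocks of $\lfloor(D-d)/q\rfloor$ of these coordinates. Let $W_l(z)$ be the sum of $z_i-\frac12$ over the $l$th block, and set
$$\pi_\omega(z)=\prod_{l=1}^q\tau\Big(\frac{\omega_lW_l(z)-1/4}{k}\Big).$$
For $q=0$, the empty product is 1. The closed supports of the $\pi_\omega$ are pairwise disjoint. The loss is
$$\ell_X(z)=\frac k{20}\,\gamma(z)\sum_\omega\pi_\omega(z)\sin\big(S_\omega(z)/k\big).$$

It is infinitely differentiable. For $i\le d$, we have $|\partial_iS_\omega|\le4$ and $|\partial_i\gamma|\le16/k$, so that $|\partial_i\ell_X|\le1$. For $i>d$, we have $|\partial_i\pi_\omega|\le2/k$, so that $|\partial_i\ell_X|\le1/10$. Hence $\ell_X$ is admissible for every $X$.

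If $T\le\sqrt d/3072$, then $m=M=1$ and $k\ge1$. Every derivative of $\gamma$ or of $\sin(S_\omega/k)$ then contains a factor $1/k$. In this case, the partial derivatives of $\ell_X$ of each order are bounded independently of $D$.

### B.3 Proof of Theorem 1

**Simulating a pass.** Consider a pass at $z$. If $b(z)>k$, or if $z$ lies in the support of no $\pi_\omega$, then $\ell_X$ vanishes near $z$.

Otherwise, only one slice $\omega$ matters near $z$, and at most $k$ of the first $d$ coordinates lie in $[\frac14,\frac34]$. Each of these touches at most two steps, and all other steps are constant near $z$. The restriction of $\ell_X$ to a small neighborhood of $z$ is therefore determined by at most $2k$ entries of $X$ and the value $S_\omega(z)$. This value is a linear measurement of one slice.

By (6), any algorithm using $T$ passes can be simulated within the budget of Lemma 2, whatever derivatives a pass returns.

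**The gradient.** At the vertices, $\gamma=1$ and $S_\omega(Z)=\sum_i\Delta_{\omega i}Z_i$. By symmetry, $w=\mathbb E[\pi_\omega(Z)]$ does not depend on $\omega$. The first $d$ components of $g$ therefore form the vector
$$\frac w{20}\sum_\omega\Gamma_\omega,\qquad\text{where}\qquad\Gamma_{\omega i}=\partial_{y_i}\mathbb E_Z\big[k\sin(S_\omega(Z)/k)\big].$$

We compare $\Gamma_\omega$ with $\Delta_\omega$, which is the gradient of $\mathbb E_Z[S_\omega(Z)]$. Lemma 1 and the inequality $|\sin x-x|\le x^2/2$ give
$$\|\Gamma_\omega-\Delta_\omega\|_2^2\le\mathbb E_Z[S_\omega(Z)^4]/k^2 .$$
For fixed $Z$, the variable $S_\omega(Z)$ is a sum of at most $dm$ independent centered terms, each bounded by $1/m$. Its fourth moment is at most $3(d/m)^2$. Hence
$$\mathbb E\|\Gamma_\omega-\Delta_\omega\|_2^2\le\frac{d}{3072\,m}.$$

The vectors $\Gamma_\omega-\Delta_\omega$ are independent. They are centered, because each is an odd function of its slice. It follows that
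$$\mathbb E\Big\|\sum_\omega\Gamma_\omega-\Lambda\Big\|_2^2\le\frac{Md}{3072\,m}.$$
This is less than a quarter of the bound in Lemma 2. By the triangle inequality, the algorithm cannot estimate $\sum_\omega\Gamma_\omega$ with expected squared error below $Md/(2688\,m)$. Averaged over $X$, its error thus satisfies
$$\mathbb E\|G-g\|_y^2\ \ge\ \frac1D\Big(\frac w{20}\Big)^2\frac{Md}{2688\,m}\ \gtrsim\ \frac{w^2M}{m}.\tag{7}$$

**The case $q=0$.** Here $w=M=1$ and $m\lesssim\max\{1,(T^2/D)^{1/3}\}$. The right-hand side of (7) is therefore at least a constant times $\rho(D,T)$.

**The case $q\ge1$.** Here $d/8<T/M\le d/4$, so that $m\asymp k\asymp D^{1/3}$. The assumption on $T$ gives $q\le D^{1/10}+4$. For large $D$, each block thus contains at least a constant times $D^{9/10}$ coordinates.

A symmetric binomial distribution with $n$ trials has atoms of size $O(n^{-1/2})$. Hence $p=P(|W_l(Z)|<k+\frac14)$ satisfies
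$$qp\ \lesssim\ D^{1/10+1/3-9/20}=D^{-1/60}.$$
For sufficiently large $D_0$, we obtain $w\ge2^{-q}(1-p)^q\ge1/(2M)$. The right-hand side of (7) is then at least a constant times $1/(Mm)\asymp D^{2/3}/T\ge\rho(D,T)$.

In both cases, some value of $X$ has an error at least as large as the average. This proves the first claim.

**Loss values only.** If $T\le D/8$, use the same construction with $M=m=1$ and $k=96\sqrt d$. A value of $\ell_X$ is determined by one linear measurement, without reading any entries. Since $T\le d/4$, Lemma 2 applies, and (7) gives a constant lower bound. ∎

## Appendix C: Categorical variables

Let the $Z_i$ be independent one-hot vectors in $\mathbb R^n$, with $P(Z_i=e_a)=y_{ia}>0$. Let $\ell$ be defined on the product of the $D$ simplices and satisfy
$$|\ell(z)-\ell(z')|\le\tfrac12\sum_i\|z_i-z_i'\|_1 .$$
A pass now also returns the directional derivatives which exist. The gradient with respect to the logits has entries $y_{ia}g_{ia}$, where
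$$g_{ia}=\mathbb E[\ell(Z)\mid Z_i=e_a]-\mathbb E[\ell(Z)].$$
We measure errors using $\|v\|^2=\frac1D\sum_{i,a}y_{ia}v_{ia}^2$.

Draw $B_i$ as in Section 4.1. Independently, draw categories $a_i,a_i'\sim y_i$ and $t_i\sim U([0,1])$. Let $V_i=t_ie_{a_i}+(1-t_i)e_{a_i'}$ if $B_i=1$, and let $V_i=Z_i$ otherwise. Set
$$A_{ia}=\frac{1-\varepsilon}{\varepsilon}\,\frac{B_i\,\mathbf 1\{a_i=a\}}{y_{ia}}\,\partial_{t_i}\ell(V),\qquad C_{ia}=\big(\ell(Z)-\ell(V)\big)\Big(\frac{\mathbf 1\{Z_i=e_a\}}{y_{ia}}-1\Big).$$

Integrating over $t_i$ gives $\mathbb E[A_{ia}]=\mathbb E[\ell(V)\mid Z_i=e_a]-\mathbb E[\ell(V)]$, and hence $\mathbb E[A+C]=g$. As in Section 4,
$$\mathbb E\|A\|^2\le nD/k,\qquad\mathbb E\|C\|^2\le n(k^2+k).$$

The function $h(z)=\ell(z)-\mathbb E[\ell(V)\mid Z=z]$ satisfies $|h|\le k$. The variables $\mathbb E[h(Z)\mid Z_i]-\mathbb E[h(Z)]$ are projections of $h(Z)$ onto orthogonal subspaces [11]. It follows that $\|g-\mathbb E[A]\|^2\le k^2/D$.

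For $T\ge n$, averaging $T$ copies of $A$ with $k=(nD^2/T)^{1/3}$ therefore gives an error of at most $2(n^2D/T^2)^{1/3}$. With $k=D^{1/3}$, the estimator $A+C$ is unbiased and has variance at most $6nD^{2/3}$. We do not claim that the dependence on $n$ is optimal.
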